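\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\opt}{\mathsf{OPT}}
\newcommand{\alg}{\mathsf{ALG}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\SB}{\textsc{Staged-Bidding}}

\begin{document}
\title{When Is Resource Augmentation Unnecessary?\\
Speed Scaling Under Many Sum Power Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Online minimization of weighted flow time is studied when the speeds of the jobs must lie in a convex capacity region and job sizes are at least $1$. Vaze and Nair showed that under a single sum power constraint, with power $s^\alpha$ and $\alpha>1$, flow time admits a constant competitive ratio without resource augmentation. We identify the property responsible. Let $R$ be the largest factor by which the \emph{offline} optimum can grow when all speeds are halved. We show that one deterministic, non-clairvoyant, parameter-free algorithm is $R^{O(\log R)}$-competitive, without augmentation, in every convex system with finite $R$. For every family of sum power constraints with power proportional to $s^\alpha$, the converse holds too: the best non-clairvoyant ratio, with or without randomization, lies between $\Omega_\alpha(R)$ and $O_\alpha((R\log R)^{\alpha/(\alpha-1)})$. Over all systems with $D$ such constraints, the optimal ratio is $\Theta_\alpha((\log D)^{1/(\alpha-1)})$. The same algorithm attains it, and this lower bound holds even for randomized algorithms that know the job sizes.
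\end{abstract}

\section{Introduction}
Flow time, the total time that jobs spend in a system, is hard to control online. On one server, no \emph{non-clairvoyant} algorithm, which learns the size of a job only by finishing it, has a constant competitive ratio \cite{mpt}. If jobs have weights, the same is true of algorithms that know the sizes \cite{bc,lind}. The usual remedy is \emph{resource augmentation} \cite{kp}, where the algorithm is given faster servers than the offline optimum.

Vaze and Nair \cite{vn} found a natural model that needs no such remedy. Running a job at speed $s$ takes power $s^\alpha$, where $\alpha>1$, and the total power is bounded. Equivalently, a job that is given $k$ servers from a divisible pool runs at speed $k^{1/\alpha}$. They showed that a non-clairvoyant algorithm has a competitive ratio that depends only on $\alpha$.

This raises the question of why augmentation can be avoided there, and where else it can be avoided. A facility has many overlapping power budgets, and a parallel job draws on many resources. One might guess that diminishing returns are always enough. We show that they are not, and that the deciding property concerns the offline optimum alone. Define the \emph{sensitivity} of a system as
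\begin{equation}\label{eq:R}
R=\sup_{\sigma}\frac{\opt_{1/2}(\sigma)}{\opt(\sigma)},
\end{equation}
where $\sigma$ ranges over inputs and $\opt_{1/2}$ is the optimal weighted flow time when all speeds are halved. One ordinary server has $R=\infty$, as a long stream of back-to-back unit jobs shows. Under any family of sum power constraints with power law $s^\alpha$, a non-clairvoyant scheduler turns out to need no extra speed exactly when speed is of bounded value to the offline optimum.

\paragraph{Prior Work}
For jobs with general speedup curves, constant ratios are known with augmentation \cite{edmonds,ep}. Without it, Im et al.\ \cite{impt} obtain a ratio logarithmic in the spread of the sizes when the speedup is linear up to one server and a power law beyond. For the pure power law, heSRPT is optimal if all jobs are present at the start \cite{hesrpt}, and \cite{vn} treats online arrivals, also with an energy term in the objective.

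General capacity regions were introduced to this area by Im, Kulkarni and Munagala \cite{ikm}, as polytope scheduling. The closest recent work is that of J\"ager, Lindermayr and Zondervan \cite{jlz1,jlz2}. They give non-clairvoyant algorithms with constant speed and constant ratio on a large class of polytopes. For arbitrary polytopes with $D$ constraints and at most $\Delta$ constraints per job, they show that speed $O(\log\Delta)$ suffices for a constant ratio, and that speed $\Omega(\sqrt{\log D})$ is necessary even with randomization and known sizes \cite{jlz2}.

It is well known that a guarantee with augmentation gives one without it whenever the optimum is insensitive to the resource. This is the idea behind loose competitiveness \cite{young,rough}. That argument needs an augmented algorithm to start from, and by the lower bound just quoted, no such algorithm with constant speed and ratio exists for all polytopes. Applied to the upper bound of \cite{jlz2}, it gives a ratio of $R^{O(\log\log D)}$, which grows with $D$. We know of no earlier bound in terms of $R$ alone.

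\medskip
Our results are as follows. They concern flow time without an energy term, and assume sizes of at least $1$. Remark~\ref{rem:sizes} trades this assumption for an arbitrarily small additive cost.
\begin{itemize}
\item We give a deterministic non-clairvoyant algorithm, \SB, that is $R^{O(\log R)}$-competitive in every convex system with finite $R$ (Theorem~\ref{thm:general}). Nothing else is assumed about the geometry, and the algorithm does not know $R$.
\item For every family of sum power constraints with power law $s^\alpha$, the ratio of \SB\ is $O_\alpha((R\log R)^{\alpha/(\alpha-1)})$. Every randomized non-clairvoyant algorithm has ratio $\Omega_\alpha(R)$, even with unit weights (Theorem~\ref{thm:power}). Hence one algorithm is within a polynomial of the best non-clairvoyant ratio in \emph{each} such system.
\item With $D$ sum power constraints, the optimal worst-case ratio is $\Theta_\alpha((\log D)^{1/(\alpha-1)})$, whether or not sizes are known and randomization is allowed (Theorem~\ref{thm:D}). In the upper bound, $D$ can be replaced by the number of constraints that one job touches, and every job may have its own convex power functions that grow at least like $s^\alpha$.
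\end{itemize}

Several ingredients are familiar. The algorithm is a MaxWeight rule \cite{te} with weights that grow with waiting time, as in the generalized $c\mu$ rule \cite{vm}, and it doubles its guess of each size, as multilevel feedback does. Comparing schedules through prices is in the spirit of dual fitting \cite{agk,ikm,jlz2}. The main new step is Lemma~\ref{lem:exchange}, which uses insensitivity on auxiliary inputs to move the value of prices from one part of a job's life to another. Its bookkeeping follows Figiel's treatment of shifts of the Haar system \cite{figiel}.

\section{Problem Formulation}
A \emph{system} consists of a set of job types and, for every finite set $A$ of jobs with given types, a set $\cS(A)\subset\mathbb{R}_{\ge0}^A$ of feasible speed vectors. We assume that $\cS(A)$ is compact, convex and closed under decreasing coordinates, and that it allows each job a positive speed. Feasibility depends only on the types, so it is not affected by renaming jobs or by adding jobs that run at speed $0$. Any number of jobs of each type may arrive. Polytope scheduling is the case in which the type of a job is its column of the constraint matrix.

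A \emph{power system of order $\alpha>1$} is a system defined by a finite or infinite family of \emph{budgets} $d$, each imposing a sum power constraint
\begin{equation}\label{eq:budget}
\sum_{j\in A}P_{dj}(s_j)\le 1 .
\end{equation}
Here $P_{dj}:[0,\infty)\to[0,\infty)$ is convex, is determined by $d$ and the type of $j$, and satisfies
\begin{equation}\label{eq:order}
P_{dj}(\theta s)\le\theta^\alpha P_{dj}(s)\qquad\text{for }0\le\theta\le1 .
\end{equation}
Job $j$ \emph{uses} budget $d$ if $P_{dj}$ is not identically zero. A \emph{power-law system} is one with $P_{dj}(s)=b_{dj}s^\alpha$ and $b_{dj}\ge0$. It also describes parallelizable jobs with speedup $k^{1/\alpha}$, where each server given to job $j$ consumes $b_{dj}$ units of resource $d$. The model of \cite{vn} has one budget and one type. We write $q=\alpha/(\alpha-1)$.

An input $\sigma$ is a finite set of jobs. Job $j$ has a type, an arrival time $a_j\ge0$, a weight $w_j>0$ and a size $p_j$. A schedule chooses, measurably in $t$, a vector $s(t)\in\cS(A(t))$, where $A(t)$ is the set of jobs that have arrived and are unfinished. Job $j$ finishes when the integral of its speed reaches $p_j$. Its flow time $F_j$ is the time from arrival to completion, and the cost of the schedule is $\sum_jw_jF_j$.

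\paragraph{Metric}
Let $\opt_\theta(\sigma)$ be the infimum of the cost when every region is scaled by $\theta$, and let $\opt=\opt_1$. An online algorithm knows the system, and learns the type and weight of a job on its arrival. A clairvoyant one also learns the size. The algorithm is \emph{$\rho$-competitive} if its expected cost is at most $\rho\,\opt(\sigma)$ on every input whose sizes are all at least $1$. It uses the same regions as $\opt$.

Multiplying all arrival times and sizes by a constant multiplies all costs by that constant. So the sensitivity \eqref{eq:R} is the same with or without the bound on sizes. A single job shows that $R\ge2$.

\section{General Convex Systems}
\subsection{Algorithm \SB}
A job is in \emph{stage} $k\ge0$ while the work done on it lies in $[2^k-1,2^{k+1}-1)$. Let $\tau_j(t)$ be the time that job $j$ has so far spent in its current stage.

\medskip\noindent
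\textbf{Bids:} A job $j\in A(t)$ that is in stage $k$ bids $\lambda_j(t)=w_j\tau_j(t)/2^k$.

\noindent
\textbf{Speed:} Choose $s(t)\in\cS(A(t))$ to maximize $\sum_j\lambda_j(t)s_j(t)$, breaking ties by a fixed measurable rule.

\medskip
There are finitely many arrivals, completions and changes of stage. Between them the bids are affine functions of time, so the schedule is well defined. Under a single constraint with power $s^\alpha$, the rule makes $s_j$ proportional to $\lambda_j^{1/(\alpha-1)}$.

\begin{theorem}\label{thm:general}
In every system with finite sensitivity $R$, algorithm \SB\ is $R^{O(\log R)}$-competitive for weighted flow time. The constant in the exponent is absolute.
\end{theorem}

\noindent\emph{Discussion:}
The natural price for a unit of work of job $j$ is $w_jF_j/p_j$. The bid reaches this level only after the job has waited, whereas $\opt$ may run the job just after its arrival, when other jobs are competing with it. We must therefore show that these prices have little value early in the lives of the jobs, compared with their value later. Insensitivity gives such a comparison for one particular arrangement of intervals. We extend it to all arrangements by building new inputs on a rearranged time axis. This is why the hypothesis concerns all inputs, and not only the one being scheduled.

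\subsection{The Value of a Family of Bids}
For $\lambda\in\mathbb{R}^A_{\ge0}$, let $h(\lambda)=\max_{s\in\cS(A)}\sum_j\lambda_js_j$. This function is monotone, convex and positively homogeneous. It depends only on the types and bids of the jobs with nonzero bids.

A \emph{bid family} is a finite set of jobs with types and constant bids $\mu_j\ge0$. Given an interval $E_j$ for each job, define the \emph{value}
\[
V(E)=\int h\big((\mu_j\ind\{t\in E_j\})_j\big)\,dt .
\]
All intervals are bounded and half-open. Three facts follow from the definition.
\begin{itemize}
\item[(V1)] $V$ is monotone, and it is subadditive under splitting the jobs or the intervals.
\item[(V2)] If a schedule does $p_j$ work on each job $j$ within $E_j$, then $\sum_j\mu_jp_j\le V(E)$.
\item[(V3)] If a random subfamily contains each job with probability at least $\theta$, then its expected value is at least $\theta V(E)$. This is Jensen's inequality for $h$.
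\end{itemize}
For $C\ge1$, let $L_j^{[C]}$ be the initial part of an interval $L_j$ that has length $|L_j|/C$. Fix the absolute constants
\[
B_l=2(l+1)(l+2),\qquad \eta=\Big(4\sum_{l\ge0}2^{-l}B_l^4\Big)^{-1}.
\]

\begin{definition}
A system is \emph{$C$-spreading} if
\begin{equation}\label{eq:spread}
V(L^{[C]})\le\eta B^3\,V(J)
\end{equation}
for every $B\ge1$, every bid family, and all intervals $J_j\subseteq L_j$ with $|J_j|\ge|L_j|/B$.
\end{definition}

All our upper bounds go through the next lemma. The proofs of the lemmas are in the appendices.

\begin{lemma}\label{lem:alg}
In a $C$-spreading system, \SB\ is $2C$-competitive.
\end{lemma}

\begin{remark}\label{rem:sizes}
Without a lower bound on sizes, fix $\varepsilon>0$ and measure the work of the $j$th arriving job in units of $\epsilon_j=\varepsilon4^{-j}v_j/(2w_j)$, where $v_j$ is its maximum speed. The cost is then at most $4C\,\opt+4\varepsilon$; see Appendix~\ref{app:alg}.
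\end{remark}

\subsection{Proof of Theorem \ref{thm:general}}
The first step restates insensitivity in terms of values.

\begin{lemma}\label{lem:stretch}
If $C\ge4R$, then every bid family and all intervals $L_j$ satisfy
\[
V(L^{[C]})\le\tfrac23V(L)\qquad\text{and hence}\qquad V(L^{[C]})\le2V(L\setminus L^{[C]}).
\]
\end{lemma}

A \emph{dyadic} interval has the form $[n2^e,(n+1)2^e)$ with integers $n\ge0$ and $e$. Given $g\ge1$, cut a dyadic interval $Q$ into $2^g$ equal \emph{cells} $Q[0],\dots,Q[2^g-1]$, numbered from left to right. Let $\oplus$ denote bitwise exclusive or.

\begin{lemma}\label{lem:exchange}
Let each job of a bid family have a dyadic interval $Q_j$ and an index $0\le i_j<2^g$. Then for every $0\le k<2^g$,
\[
V\big((Q_j[i_j])_j\big)\le20Rg\;V\big((Q_j[i_j\oplus k])_j\big).
\]
\end{lemma}

The lengths of the $Q_j$ may range over any number of scales, and the bound does not depend on that number. Summing over $k$ removes the restriction to dyadic intervals.

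\begin{lemma}\label{lem:transport}
There is an absolute constant $c_1$ such that, for every bid family and all intervals $J_j\subseteq L_j$ with $|J_j|\ge|L_j|/B$, the following hold.
\begin{itemize}
\item[(a)] In every system, $V(L)\le c_1RB^2\,V(J)$.
\item[(b)] In a power system of order $\alpha$, $V(L^{[2^g]})\le16c_1Rg\,2^{-g/q}B^3\,V(J)$ for every integer $g\ge1$.
\end{itemize}
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:general}]
Let $n=\lceil\log_{3/2}(c_1R/\eta)\rceil$ and $C=(4R)^n$. Applying Lemma~\ref{lem:stretch} $n$ times, and then Lemma~\ref{lem:transport}(a), gives
\[
V(L^{[C]})\le(2/3)^nV(L)\le(2/3)^nc_1RB^2V(J)\le\eta B^3V(J).
\]
So the system is $C$-spreading, and Lemma~\ref{lem:alg} bounds the ratio by $2(4R)^n=R^{O(\log R)}$.
\end{proof}

\section{Any Family of Sum Power Constraints}
Under sum power constraints the dependence on $R$ becomes polynomial, and for power laws it is also necessary.

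\begin{theorem}\label{thm:power}
Fix $\alpha>1$.
\begin{itemize}
\item[(i)] In every power system of order $\alpha$ with finite sensitivity $R$, algorithm \SB\ is $O_\alpha((R\log R)^{\alpha/(\alpha-1)})$-competitive.
\item[(ii)] There is a constant $c_\alpha>0$ such that, in every power-law system with exponent $\alpha$, every randomized non-clairvoyant algorithm has competitive ratio at least $c_\alpha R$. This holds even if all weights are $1$, and also when $R=\infty$.
\end{itemize}
\end{theorem}

\begin{corollary}\label{cor:char}
For any class of power-law systems with a common exponent $\alpha>1$, the following are equivalent.
\begin{enumerate}
\item The sensitivity is bounded over the class.
\item The competitive ratio of \SB\ for weighted flow time is bounded over the class.
\item There is a constant $\rho$ such that each system in the class has some randomized non-clairvoyant algorithm that is $\rho$-competitive for unweighted flow time.
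\end{enumerate}
\end{corollary}

\noindent\emph{Discussion:}
Randomization, unit weights, and tailoring the algorithm to the system can together improve the non-clairvoyant ratio only polynomially. The reason for (ii) is that jobs of one type combine through the $\ell_\alpha$ norm. A large bundle of such jobs behaves like a single job, and hiding the sizes within the bundle makes this job twice as long for the algorithm as for $\opt$. A related loss appears in the makespan lower bound of Sun et al.\ \cite{sun}.

\subsection{Proof of Theorem \ref{thm:power}}
Let
\[
m=\big\lceil8^{(\alpha+1)/(\alpha-1)}\big\rceil,\qquad\varphi=2^{-\alpha(m-1)} .
\]
An \emph{$(n,p)$-bundle} consists of $n$ unit-weight jobs with a common type and arrival time. Job $i$ has an independent \emph{level} $K_i\in\{1,\dots,m\}$ with $\Pr(K_i\ge k)=2^{-\alpha(k-1)}$. Its size is
\[
x_i=u(2^{K_i}-1),\qquad\text{where}\quad u^\alpha=\frac{p^\alpha}{2^{\alpha+1}mn}.
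\]
Under a given schedule, the \emph{speed} of the bundle is $v(t)=(\sum_is_i(t)^\alpha)^{1/\alpha}$, and its \emph{clock} is $\Theta(t)=\int_0^tv$.

\begin{lemma}\label{lem:bundle}
Let a deterministic non-clairvoyant algorithm run on an input that contains an $(n,p)$-bundle, independent of the rest of the input. With probability $1-O_\alpha(1/n)$, both of the following hold.
\begin{itemize}
\item[(a)] $\sum_ix_i^\alpha\le p^\alpha$.
\item[(b)] At least $\varphi n/2$ jobs of the bundle do not finish at any time with $\Theta(t)\le2p$.
\end{itemize}
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:power}]
(i) Let $g\ge1$ be the least integer with $16c_1Rg2^{-g/q}\le\eta$. Then $2^g=O_\alpha((R\log R)^q)$. By Lemma~\ref{lem:transport}(b) the system is $2^g$-spreading, and Lemma~\ref{lem:alg} applies.

(ii) Fix an input $\sigma$ with integer weights. Such inputs suffice in \eqref{eq:R}, by rational approximation and scaling of the weights. Form a random input $\sigma_N$ by replacing each job $j$ with an independent $(Nw_j,p_j)$-bundle of the same type and arrival time. For each $N$ we rescale time so that all sizes are at least $1$, which changes no ratio of costs. Below, $N\to\infty$ with $\sigma$ fixed.

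Take any schedule for $\sigma$, and run job $i$ of bundle $j$ at speed $s_j(t)x_i/p_j$. If (a) holds, the bundle takes no more from any budget than job $j$ did, and all its jobs finish when $j$ did. Even if (a) fails, we have $\sum_ix_i^\alpha\le(2^mp_j)^\alpha$, so any schedule for $\sigma$ in regions scaled by $2^{-m}$ can be converted in this way. Hence
\begin{equation}\label{eq:optN}
\bbE\,\opt(\sigma_N)\le N\opt(\sigma)+o(1)\,N\opt_{2^{-m}}(\sigma)=(1+o(1))N\opt(\sigma).
\end{equation}

Now fix the random choices of the algorithm. We may assume that it finishes every job. With probability $1-o(1)$, property (b) holds for all bundles. In that case the clock of bundle $j$ reaches $2p_j$, at a first time $T_j$, and at least $\varphi Nw_j/2$ of its jobs are unfinished at $T_j$. The vector $(v_j(t))_j$ of bundle speeds is feasible for the jobs of $\sigma$, since it puts the same load on every budget. So running job $j$ at speed $v_j(t)/2$ until $T_j$ is a half-speed schedule for $\sigma$. The algorithm therefore pays at least
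\[
\frac{\varphi N}{2}\sum_jw_j(T_j-a_j)\ge\frac{\varphi N}{2}\opt_{1/2}(\sigma).
\]
Averaging and comparing with \eqref{eq:optN} shows that its ratio is at least $(\varphi/2)\opt_{1/2}(\sigma)/\opt(\sigma)$. Taking the supremum over $\sigma$ proves (ii) with $c_\alpha=\varphi/2$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:char}]
Part (i) shows that 1 implies 2, which trivially implies 3. Part (ii) shows that 3 implies 1.
\end{proof}

\section{A Given Number of Sum Power Constraints}
We now determine how the ratio grows with the number of budgets.

\begin{theorem}\label{thm:D}
Fix $\alpha>1$.
\begin{itemize}
\item[(i)] In every power system of order $\alpha$ in which each job uses at most $\Delta$ budgets, \SB\ is $O_\alpha((1+\ln\Delta)^{1/(\alpha-1)})$-competitive for weighted flow time.
\item[(ii)] For every $D\ge2$, there is a power-law system with at most $D$ budgets in which every randomized clairvoyant algorithm has ratio $\Omega_\alpha((\log D)^{1/(\alpha-1)})$, even if all weights are $1$.
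\end{itemize}
\end{theorem}

\noindent\emph{Discussion:}
Part (i) gives a constant ratio for any hierarchy of budgets of bounded depth, however wide it is. For $\Delta=1$ it contains the online flow time result of \cite{vn}. Its logarithm is the counterpart of the speed $O(\log\Delta)$ that \cite{jlz2} uses for linear constraints. Part (ii) shows that diminishing returns alone do not give a constant ratio. With Theorem~\ref{thm:power}(i), it also shows that $R$ is unbounded over power-law systems, so both sides of Corollary~\ref{cor:char} occur.

The theorems can be combined. If $\cS(A)\subseteq\cS'(A)\subseteq2^n\cS(A)$ for all $A$, then halving $n+1$ times gives $R(\cS')\le R(\cS)^{n+1}$. By Theorems~\ref{thm:D}(i) and~\ref{thm:power}(ii), a power-law system with bounded $\Delta$ has bounded sensitivity. So by Theorem~\ref{thm:general}, \emph{every} convex system within a constant factor of it admits a constant ratio as well.

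\subsection{Proof of Theorem \ref{thm:D}}
Part (i) follows from Lemma~\ref{lem:alg} and the next lemma.

\begin{lemma}\label{lem:sparse}
A power system of order $\alpha$ in which each job uses at most $\Delta$ budgets is $C$-spreading for
$C=(8/\eta)\big(528(1+\ln\Delta)/\eta\big)^{1/(\alpha-1)}$.
\end{lemma}

For part (ii), we use the standard device of hiding which of two jobs will be obstructed next (compare \cite{gk}). This leaves the algorithm slightly behind at every time scale. The budgets are arranged so that jobs that are on time can run together, while overdue jobs of all scales compete with each other.

\begin{proof}[Proof of Theorem \ref{thm:D}(ii)]
Define positive constants, depending only on $\alpha$, by
\[
\beta=\frac{\alpha-1}{2},\qquad\kappa=\frac{1-2^{-\beta}}{2^{\beta+1}},\qquad
2\delta=\big(1+(1-2^{-1/\alpha})^\alpha\big)^{1/\alpha}-1 .
\]
For an integer $C\ge2$, let $H=\lceil16(2C)^{\alpha-1}/(\kappa\delta^\alpha)\rceil$ and $T=2^HC$.

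\emph{The system and the input.}
There are $2T$ shared budgets $d=1,\dots,2T$. For each scale $k=1,\dots,H$ there are also three private budgets $(k,0)$, $(k,1)$ and $(k,2)$. At scale $k$, put $u=2^{k-1}$ and cut $[0,T)$ into blocks of length $2u$. Each block $[e-2u,e)$ has three jobs of size $u$.
\begin{itemize}
\item Jobs $X_1$ and $X_2$ arrive at time $e-2u$. Job $X_i$ has coefficient $1$ in budgets $(k,0)$ and $(k,i)$.
\item Job $Y$ arrives at time $e-u$. It has coefficient $1$ in budget $(k,\xi)$, where $\xi\in\{1,2\}$ is uniformly random and independent for each block.
\item All three jobs have coefficient $\kappa\big((d-e)/(Cu)\big)^\beta$ in each shared budget $d$ with $e<d\le e+Cu$.
\end{itemize}
All other coefficients are zero. The system contains both possible types of each job $Y$.

\emph{The optimum.}
Run $X_\xi$ in the first half of the block, and run $X_{3-\xi}$ and $Y$ in the second half, all at speed $1$. This respects the private budgets. Consider a shared budget $d$ at time $t$. At each scale at most two jobs run, both from the block with $e-2u\le t<e$. If they use $d$, then
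\[
0<d-e\le d-t\le(C+2)u\le2Cu .
\]
So each has coefficient at most $\kappa((d-t)/(Cu))^\beta$, and the base of this power is at most $2$. As $u$ doubles from scale to scale, the total load is at most $2\kappa2^\beta/(1-2^{-\beta})=1$. The schedule is thus feasible. It pays $4u$ per block, so $\opt\le2HT$.

\emph{The algorithm falls behind.}
Fix a deterministic algorithm and a block. By budget $(k,0)$ and Minkowski's inequality, the work done on $(X_1,X_2)$ in the first half has $\ell_\alpha$ norm at most $u$. This work is independent of $\xi$. So with probability at least $1/2$, job $X_\xi$ receives at most $2^{-1/\alpha}u$. By budget $(k,\xi)$, the work done on $(X_\xi,Y)$ in the second half also has norm at most $u$. In that event, the work left on these two jobs at time $e$ has norm at least $2\delta u$.

Call a block \emph{behind} if one of its jobs has at least $\delta u$ work left at time $e$, and choose one such job. Every block is behind with probability at least $1/2$. The sum of $u$ over all blocks is $HT/2$, so its expected sum over the blocks that are behind is at least $HT/4$.

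\emph{Few blocks catch up.}
Suppose that the chosen job of a block finishes by time $e+Cu$, and let $s(t)$ be its speed. For $e<t\le e+Cu$, its coefficient in budget $\lceil t\rceil$ is at least $b(t)=\kappa((t-e)/(Cu))^\beta$. Integrating over this interval, $\int b^{-1/(\alpha-1)}=2Cu\,\kappa^{-1/(\alpha-1)}$. H\"older's inequality gives
\[
\int b\,s^\alpha\ \ge\ \Big(\int s\Big)^{\alpha}\Big(\int b^{-1/(\alpha-1)}\Big)^{1-\alpha}\ \ge\ \kappa\delta^\alpha(2C)^{1-\alpha}u\ \ge\ \frac{16u}{H}.
\]
At each time $t\in(0,2T]$, the load on budget $\lceil t\rceil$ is at most $1$. So the left sides, summed over all blocks that catch up, total at most $2T$. The sum of $u$ over these blocks is therefore at most $HT/8$.

Every other block that is behind costs at least $Cu$. The expected cost is thus at least $CHT/8$, which is at least $C/16$ times the bound on $\opt$. By averaging, the same holds for randomized algorithms. Finally, the number of budgets is $2^{H+1}C+3H$, whose logarithm is $O_\alpha(C^{\alpha-1})$. Take $C$ as large as $D$ allows. If $D$ is too small for $C=2$, the trivial lower bound of $1$ suffices.
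\end{proof}

\section{Conclusions}
We have shown that if halving the speeds costs the offline optimum only a bounded factor, then one non-clairvoyant algorithm is constant-competitive without resource augmentation, in any convex system. Under sum power constraints with a power law, this condition is also necessary for non-clairvoyant algorithms. With $D$ such constraints, the optimal ratio is of order $(\log D)^{1/(\alpha-1)}$.

Some questions remain. Our constants are large, and we have not closed the polynomial gap in Theorem~\ref{thm:power}. We do not know whether the converse holds for all convex systems, or, in each power-law system, for clairvoyant algorithms. We have also not treated flow time plus energy.

\appendix
\section{}\label{app:alg}
\begin{proof}[Proof of Lemma \ref{lem:alg}]
Let $F_j$ be the flow times under the algorithm, and let $\alg=\sum_jw_jF_j$. Job $j$ receives at most $2^k$ work in stage $k$. So the integral of $\lambda_js_j$ over that stage is at most $w_j$ times the time spent in it. Since $h(\lambda(t))=\sum_j\lambda_j(t)s_j(t)$, for every $T$ we have
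\[
\int_0^Th(\lambda(t))\,dt\le\sum_jw_j\min\{F_j,T\}.
\]
A job that never finished would stay in one stage forever, and its bid alone would make the left side grow like $T^2$. Hence $\alg$ is finite, and
\begin{equation}\label{eq:pay}
\int h(\lambda(t))\,dt\le\alg .
\end{equation}

Let $L_j=[a_j,a_j+F_j)$ and $\mu_j=w_jF_j/p_j$. Suppose that job $j$ finishes in stage $K$. Then $p_j\ge\max\{1,2^K-1\}\ge2^{K-1}$. Since $\sum_{l\ge0}2/B_l=1$, there is an $l\in\{0,\dots,K\}$ such that the job spends at least $2F_j/B_l$ time in stage $K-l$. Put the job in \emph{class} $l$ for one such $l$, and let $J_j$ be the second half of the time interval that it spends in that stage. Then $|J_j|\ge|L_j|/B_l$, and for $t\in J_j$,
\begin{equation}\label{eq:bid}
\lambda_j(t)\ge\frac{w_jF_j}{B_l2^{K-l}}\ge\frac{2^l}{2B_l}\,\mu_j .
\end{equation}

Fix any other schedule, with flow times $F_j^o$. Call job $j$ \emph{late} if $F_j>CF_j^o$. The jobs that are not late cost the algorithm at most $C\sum_jw_jF_j^o$. The other schedule does all the work of a late job within $L_j^{[C]}$. Let $V_l$ denote value for the bid family of late jobs of class $l$. By (V2), \eqref{eq:spread}, \eqref{eq:bid} and \eqref{eq:pay}, in that order,
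\[
\sum_{j\text{ late}}w_jF_j=\sum_{j\text{ late}}\mu_jp_j\le\sum_lV_l(L^{[C]})\le\sum_l\eta B_l^3V_l(J)\le\sum_l\eta B_l^3\,\frac{2B_l}{2^l}\,\alg=\frac{\alg}{2}.
\]
Thus $\alg\le C\,\opt+\alg/2$, which proves the lemma.
\end{proof}

For Remark~\ref{rem:sizes}, the same argument bounds the cost of the jobs with $p_j\ge\epsilon_j$ by $C\,\opt+\alg/2$. Any other job stays in stage $0$, so \eqref{eq:pay} gives $v_jw_jF_j^2/(2\epsilon_j)\le\alg$. This says that $w_jF_j\le2^{-j}\sqrt{\varepsilon\alg}$. These jobs therefore cost at most $\sqrt{\varepsilon\alg}\le\alg/4+\varepsilon$ in total, and $\alg\le4C\,\opt+4\varepsilon$.

\section{}
\begin{proof}[Proof of Lemma \ref{lem:stretch}]
Write $I_j=L_j^{[C]}$. After a translation, all intervals lie in $[0,\infty)$. At each time $t$, choose speeds $s(t)$ that attain the maximum in the integrand of $V(I)$, with $s_j(t)=0$ for $t\notin I_j$. They can be taken piecewise constant. With $p_j=\int s_j$, we have $\sum_j\mu_jp_j=V(I)$.

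Form an input from the jobs with $\mu_jp_j>0$. Job $j$ arrives at the start of $I_j$, and has size $p_j$ and weight $\mu_jp_j/|I_j|$. The schedule $s$ costs at most $V(I)$. So for every $\epsilon>0$, some half-speed schedule costs at most $RV(I)+\epsilon$.

In that schedule, a job that is unfinished at the end of $L_j$ costs at least $C\mu_jp_j$. Hence the sum of $\mu_jp_j$ over these jobs is at most $(RV(I)+\epsilon)/C\le V(I)/4+\epsilon$. The sum over the other jobs is at most $V(L)/2$, by (V2) applied to the schedule with doubled speeds. Letting $\epsilon\to0$ gives $\frac34V(I)\le\frac12V(L)$, which is the first inequality. The second follows from $V(L)\le V(I)+V(L\setminus I)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:exchange}]
We may assume that $k\ne0$. Split the jobs into $2g$ groups, according to $\log_2|Q_j|$ modulo $g$ and to whether $i_j<i_j\oplus k$. By (V1), it suffices to prove the inequality for one group with the factor $10R$. Rescale time by a power of two so that, in this group, $Q_j\subseteq[0,1)$ and $|Q_j|=2^{-g(n_j-1)}$ for integers $n_j\ge1$.

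Write $t\in[0,1)$ in base $2^g$, with digits $t_1,t_2,\dots$. Then $t\in Q_j[i]$ means that the first $n_j-1$ digits form a fixed \emph{prefix} of job $j$ and that $t_{n_j}=i$. The possible digits fall into pairs $\{i,i\oplus k\}$. By the choice of the group, we can name one digit of each pair its \emph{source} so that every $i_j$ is a source.

Let $M=\lceil4R\rceil\le5R$. We build a second time axis, whose points $t'\in[0,1)$ are written in base $2^gM$. Its digits are labelled by pairs $(i,c)$ with $0\le i<2^g$ and $1\le c\le M$. The labels are ordered so that, for every source $i$, the digits
\[
(i,1),\dots,(i,M),\ (i\oplus k,1),\dots,(i\oplus k,M)
\]
are consecutive and appear in this order. A uniformly random $t'$ has digits $(t_n,c_n)$, where all the $t_n$ and $c_n$ are independent and uniform. In particular, the $t_n$ are the digits of a uniformly random point $t$ of the first axis.

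For each job $j$ and each choice of $c_1,\dots,c_{n_j-1}$, create a copy of $j$ with the same type and bid. Consider the points $t'$ whose first $n_j-1$ digits are given by the prefix of $j$ and these values of $c$. Among them, let $I'$ consist of those whose next digit is $(i_j,M)$, and let $J'$ consist of those whose next digit has first entry $i_j\oplus k$. Both sets are intervals. Moreover, $J'$ starts where $I'$ ends and is $M$ times as long. Let $V'$ denote value for the family of all copies. Lemma~\ref{lem:stretch}, with $L=I'\cup J'$ and $C=M+1$, gives
\[
V'(I')\le2V'(J').
\]

A point $t'$ lies in the interval $J'$ of exactly one copy of $j$ if $t\in Q_j[i_j\oplus k]$, and of no copy otherwise. Since $h$ depends only on types and bids,
\[
V'(J')=V\big((Q_j[i_j\oplus k])_j\big).
\]
Likewise, $t'$ lies in the interval $I'$ of exactly one copy of $j$ if $t\in Q_j[i_j]$ and $c_{n_j}=M$, and of no copy otherwise. The condition $c_{n_j}=M$ has probability $1/M$ and is independent of $t$. So (V3) gives
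\[
V'(I')\ge\frac1M\,V\big((Q_j[i_j])_j\big).
\]
The three displays give the factor $2M\le10R$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:transport}]
We first pass to dyadic intervals. Assume that all $L_j\subset[0,\infty)$, and let $\ell_j$ be the power of two in $[2|L_j|,4|L_j|)$. Translate all intervals by one uniformly random amount in $[0,\max_j\ell_j)$, which does not change values. With probability at least $1/2$, interval $L_j$ then lies inside a dyadic interval $Q_j$ of length $\ell_j$. By (V3), for some translation the jobs with this property carry at least half of the value that we wish to bound. So at the cost of a factor $2$, we may assume that $L_j\subseteq Q_j$ for all $j$.

Let $f$ be the integer with $8B\le2^f<16B$. Since $|J_j|>|Q_j|/(4B)\ge2\cdot2^{-f}|Q_j|$, the interval $J_j$ contains a dyadic interval $J_j^*\subseteq Q_j$ of length $2^{-f}|Q_j|$.

(a) Cut each $Q_j$ into $2^f$ cells, and write $J_j^*=Q_j[i_j]$. The cells $Q_j[i_j\oplus k]$, for $0\le k<2^f$, cover $L_j$. By Lemma~\ref{lem:exchange}, the value for each $k$ is at most $20Rf\,V(J^*)$. Including the factor $2$ above, and using $f2^f\le4^f\le256B^2$, we get
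\[
V(L)\le40Rf2^f\,V(J)\le c_1RB^2V(J),\qquad c_1=40\cdot256 .
\]

(b) If $g<f$, then $16B\,2^{-g/q}\ge1$, and the claim follows from (a). So let $g\ge f$, and put $m=2^{g-f}$.

Suppose that $\lambda^{(1)},\dots,\lambda^{(m)}$ have disjoint supports, and let $s^{(1)},\dots,s^{(m)}$ be maximizing speeds within those supports. By \eqref{eq:order}, the vector $m^{-1/\alpha}\sum_ks^{(k)}$ is feasible. Hence
\begin{equation}\label{eq:gain}
\frac1m\sum_kh(\lambda^{(k)})\le m^{-1/q}\,h\Big(\sum_k\lambda^{(k)}\Big).
\end{equation}

Cut each $Q_j$ into $2^g$ cells. The interval $L_j^{[2^g]}$ is covered by two of them. So at the cost of another factor $2$, it suffices to bound $V((Q_j[i_j])_j)$ for arbitrary indices $i_j$.

The indices of the $m$ cells inside $J_j^*$ share their top $f$ bits. Split the jobs into $2^f$ groups, according to the exclusive or of these bits with the top $f$ bits of $i_j$. For the group with label $z$, let $\mathcal K$ be the set of the $m$ indices whose top $f$ bits are $z$. For every job in the group, the cells $Q_j[i_j\oplus k]$ with $k\in\mathcal K$ partition $J_j^*$. Average Lemma~\ref{lem:exchange} over $k\in\mathcal K$, and apply \eqref{eq:gain} at each time. This bounds the value of the group by $20Rg\,m^{-1/q}V(J^*)$. Altogether,
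\[
V(L^{[2^g]})\le4\cdot2^f\cdot20Rg\,2^{(f-g)/q}\,V(J)\le2c_1Rg\,2^{-g/q}B^2\,V(J).\qedhere
\]
\end{proof}

\section{}
\begin{proof}[Proof of Lemma \ref{lem:bundle}]
We have $\bbE x_i^\alpha\le u^\alpha\sum_k2^{\alpha k}\Pr(K_i\ge k)=2^\alpha mu^\alpha=p^\alpha/(2n)$. The variables $(x_i/u)^\alpha$ are independent and bounded in terms of $\alpha$, so (a) follows from Chebyshev's inequality.

For (b), condition on the rest of the input. \emph{Segment} $k$ of a job is its work between $u(2^{k-1}-1)$ and $u(2^k-1)$, so a job of level $K$ has $K$ segments. Call a job \emph{fast in segment $k$} if it completes that segment at a time with $\Theta\le2p$, and $\Theta$ grows by at most $4p/m$ while the job is in that segment. Let $f_k$ be the number of such jobs, and let $g_k$ be the number of them that have level $m$.

\emph{Few segments are fast.}
All integrals below omit the times at which $v=0$. If job $i$ is fast in segment $k$, then H\"older's inequality, over the time spent in that segment, gives
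\[
\int s_i^\alpha v^{1-\alpha}\ \ge\ \Big(\int s_i\Big)^\alpha\Big(\int v\Big)^{1-\alpha}\ \ge\ (u2^{k-1})^\alpha(4p/m)^{1-\alpha}.
\]
Since $\sum_is_i^\alpha v^{1-\alpha}=v$, the left sides total at most $2p$ over all jobs and fast segments. Substituting the values of $u$ and $m$,
\begin{equation}\label{eq:fast}
\sum_kf_k2^{\alpha(k-1)}\le8^\alpha nm^{2-\alpha}\le nm/8 .
\end{equation}

\emph{The algorithm cannot favor jobs of level $m$.}
Fix $k$, and let $\varphi_k=\Pr(K_i=m\mid K_i\ge k)=\varphi2^{\alpha(k-1)}$. Then $g_k-\varphi_kf_k=\sum_iZ_i$, where
\[
Z_i=\ind\{i\text{ is fast in segment }k\}\,\big(\ind\{K_i=m\}-\varphi_k\big).
\]
We claim that $\bbE Z_iZ_{i'}=0$ for $i\ne i'$. Let $t_i$ be the time at which job $i$ completes segment $k$, with $t_i=\infty$ if it never does. Fix all levels other than $K_{i'}$, and condition on $K_{i'}\ge k$; otherwise $Z_{i'}=0$. As the algorithm is non-clairvoyant, $t_{i'}$ and the schedule before it do not depend on $K_{i'}$. Neither do the event that $i'$ is fast in segment $k$ and the quantity $Z_i\ind\{t_i\le t_{i'}\}$. The remaining factor $\ind\{K_{i'}=m\}-\varphi_k$ has conditional mean zero. So $\bbE[Z_iZ_{i'}\ind\{t_i\le t_{i'}\}]=0$. The same argument with the roles exchanged handles the event $t_{i'}<t_i$, which proves the claim.

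Hence $\bbE(g_k-\varphi_kf_k)^2\le n$. By Chebyshev's inequality, with probability $1-O_\alpha(1/n)$ we have $g_k\le\varphi_kf_k+\varphi n/16$ for all $k$, and at least $7\varphi n/8$ jobs have level $m$. In that case \eqref{eq:fast} gives $\sum_kg_k\le3\varphi nm/16$.

A job of level $m$ that finishes at a time with $\Theta\le2p$ has at most $m/2$ segments in which $\Theta$ grows by more than $4p/m$. So it is fast in at least $m/2$ segments. There are thus at most $(2/m)\sum_kg_k\le3\varphi n/8$ such jobs, which leaves at least $\varphi n/2$ others.
\end{proof}

\section{}
\begin{proof}[Proof of Lemma \ref{lem:sparse}]
Fix a bid family and intervals $J_j\subseteq L_j$ with $|J_j|\ge|L_j|/B$. We may assume that all $\mu_j>0$. Only finitely many budgets are used by these jobs. For prices $y=(y_d)\ge0$ on them, let
\[
\psi_j(y)=\sup_{s\ge0}\Big(\mu_js-\sum_dy_dP_{dj}(s)\Big).
\]
This is positive, because $P_{dj}(s)=o(s)$ as $s\to0$ by \eqref{eq:order}. The constraints \eqref{eq:budget} are strictly satisfied at speed $0$. So Lagrangian duality gives, for every set $A$ of jobs,
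\begin{equation}\label{eq:dual}
h\big((\mu_j\ind\{j\in A\})_j\big)=\min_{y\ge0}\Big(\sum_dy_d+\sum_{j\in A}\psi_j(y)\Big).
\end{equation}
Let $y(t)$ be a piecewise constant minimizer for $A=\{j:t\in J_j\}$, and let $\Psi_j$ be the average of $\psi_j(y(t))$ over $J_j$. Then
\begin{equation}\label{eq:VJ}
V(J)=\int\sum_dy_d(t)\,dt+\sum_j|J_j|\Psi_j .
\end{equation}
Put $s_j^*=4\Psi_j/\mu_j$ and $z_{dj}=P_{dj}(s_j^*)$. By Markov's inequality, $\psi_j(y(t))\le2\Psi_j$ on at least half of $J_j$. Therefore
\begin{equation}\label{eq:half}
\sum_dz_{dj}y_d(t)\ge2\Psi_j\quad\text{on at least a fraction $1/(2B)$ of $L_j$.}
\end{equation}

\emph{Smoothing the prices.}
Let $\Lambda=1+\ln\Delta$ and $\gamma=\Lambda/(\Lambda+1)\in[1/2,1)$. Define
\[
\hat y_d(t)=\sup_{L\ni t}\Big(\frac1{|L|}\int_Ly_d^\gamma\Big)^{1/\gamma},
\]
where $L$ ranges over intervals. We use the Hardy--Littlewood theorem \cite{hl}: for $r>1$, the maximal average over intervals that start at $t$ is an operator of norm at most $r/(r-1)$ on $L^r(\mathbb R)$, and likewise for intervals that end at $t$. An average over an interval containing $t$ is at most the larger of these two maximal averages. With $r=1/\gamma$, this gives
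\begin{equation}\label{eq:HL}
\int\hat y_d\le2(\Lambda+1)^{1+1/\Lambda}\int y_d\le11\Lambda\int y_d .
\end{equation}
Let $t\in L_j$. We use \eqref{eq:half}, then subadditivity of $x^\gamma$, and then its concavity, noting that at most $\Delta$ of the $z_{dj}$ are nonzero:
\[
\frac{(2\Psi_j)^\gamma}{2B}\le\frac1{|L_j|}\int_{L_j}\Big(\sum_dz_{dj}y_d\Big)^\gamma\le\sum_d\big(z_{dj}\hat y_d(t)\big)^\gamma\le\Delta^{1-\gamma}\Big(\sum_dz_{dj}\hat y_d(t)\Big)^\gamma .
\]
Since $1/\gamma\le2$ and $\Delta^{(1-\gamma)/\gamma}=\Delta^{1/\Lambda}\le3$, it follows that
\begin{equation}\label{eq:cover}
\sum_dz_{dj}\hat y_d(t)\ge\frac{\Psi_j}{6B^2}\qquad\text{for all }t\in L_j .
\end{equation}

\emph{Using the smoothed prices.}
Let $\theta=\eta/(528\Lambda)<1$ and $y'(t)=24\theta B^2\hat y(t)$. For $t\in L_j$, consider the speed $s=xs_j^*$, for which $\mu_js=4\Psi_jx$. If $x\ge1$, then \eqref{eq:order} and \eqref{eq:cover} give $\sum_dy'_d(t)P_{dj}(s)\ge4\theta\Psi_jx^\alpha$. This is at least $\mu_js$ once $x\ge\theta^{-1/(\alpha-1)}$. Hence
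\[
\psi_j(y'(t))\le4\theta^{-1/(\alpha-1)}\Psi_j .
\]
Use the prices $y'(t)$ in \eqref{eq:dual} for $A=\{j:t\in L_j^{[C]}\}$, and integrate over $t$. By \eqref{eq:VJ}, \eqref{eq:HL} and $|L_j^{[C]}|\le B|J_j|/C$,
\[
V(L^{[C]})\le\Big(264\,\theta\Lambda B^2+\frac{4B\,\theta^{-1/(\alpha-1)}}{C}\Big)V(J)=\frac{\eta}{2}(B^2+B)\,V(J)\le\eta B^3V(J).\qedhere
\]
\end{proof}

\end{document}
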